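# The Optimal Sample Complexity of Minimizing the Area under the Risk–Coverage Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers that may abstain are commonly compared by the area under their risk–coverage curve (AURC). We determine, up to universal constants, how well this area can be minimized from data. Suppose a class has VC dimension $d$ and its best member has area at most $L$. With $n$ examples and confidence $1-\delta$, the minimax excess area is $\sqrt{L\tau}+\tau$, where $\tau=(d+\ln(1/\delta))/n$. We also determine the rate for learners that must return a member of the class. At constant confidence, their $\tau$ is multiplied by a squared logarithm. Both results rest on the fact that a classifier's error rate makes part of risk–coverage space unachievable.

## 1. Introduction

A selective classifier answers the inputs on which it is most confident and abstains on the rest (Chow, 1970). Its risk–coverage curve plots the error rate among the answers against the fraction of inputs answered (El-Yaniv & Wiener, 2010). The coverage needed in deployment is seldom known during training. Systems are therefore often judged by the area under the curve, AURC (Geifman et al., 2019; Jaeger et al., 2023), and some are trained to minimize it (Franc et al., 2023).

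Most finite-sample theory for abstention concerns one operating point, set by an error budget (Gangrade et al., 2021; Kalan et al., 2026) or by a price for abstaining (Bousquet & Zhivotovskiy, 2021; Jiang, 2026). Less is known about the area. Franc et al. (2023) give consistent surrogates, and Zhou et al. (2025) estimate the AURC of one fixed model at rate $\sqrt{\ln n/n}$. Clémençon et al. (2021) obtain uniform $n^{-1/2}$ bounds for rank statistics with smooth weights, but the weight in AURC is unbounded. To our knowledge, the sample complexity of minimizing AURC has remained open.

The corresponding question for ordinary classification was settled only recently. Mathiasen et al. (2026) attain the optimal excess error at every value of the best error, and Hanneke et al. (2024) showed that proper learners cannot. These results do not transfer directly. Learning separately at each coverage produces different classifiers and acceptance sets that are not nested, so it does not produce a curve.

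Our starting point is an idea of Boyd et al. (2012). They observed that class skew alone excludes a region of precision–recall space, and they computed its area. If a classifier's mistakes are regarded as the positives, selective risk becomes precision and the error rate becomes the skew. The risk–coverage curve then lies between a floor and a ceiling that depend only on the error rate. The floor shows that a small area forces a small error rate, which makes uncertainty about coverage harmless. The ceiling shows that a confident mistake can cost a logarithmic factor, which a proper learner cannot always avoid.

Write $\operatorname{Log}x=\max\{1,\ln x\}$, and let $L$ bound the best area in the class. Put

$$
t=\ln\frac1\delta,\qquad \tau=\frac{d+t}{n},\qquad \lambda=\operatorname{Log}\frac1{L+\tau},\qquad v=\frac{d\lambda+t}{n}.
$$

We prove the following rates, with matching upper and lower bounds.

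| Learners | Minimax excess AURC |
|---|---|
| Proper | $\Theta(\sqrt{L\lambda v}+\lambda v)$ |
| Unrestricted | $\Theta(\sqrt{L\tau}+\tau)$ |

The optimal learner does not need to know $L$. It keeps a classifier from the class and changes only the order in which inputs are accepted.

## 2. Achievable and Unachievable Curves in Risk–Coverage Space

We begin with definitions and an example. We then describe the unachievable region and derive two tools for working with areas.

Let $(X,Y)\sim P$ on $\mathcal X\times\{0,1\}$. Following El-Yaniv and Wiener (2010), an *acceptance function* $s:\mathcal X\to[0,1]$ gives the probability of answering each input.

**Definition 1.** A *rule* $f$ is a classifier $h$ together with a pointwise totally ordered chain of acceptance functions that contains $0$ and $1$. We always complete the chain by adding monotone limits and filling gaps linearly.

A classifier $h$ and a confidence score $g$ define the rule whose chain consists of the functions $\mathbf 1\{g>\theta\}+p\,\mathbf 1\{g=\theta\}$, $p\in[0,1]$. This is thresholding with ties broken at random.

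Call a pair $(x,y)$ an *answer*, and identify a member $s$ of the chain with the function $s(x)\mathbf 1\{y=h(x)\}$ of answers. For any function $w$ of answers, define

$$
\mu(w)=\mathbb E[w(X,0)+w(X,1)],\qquad \nu(w)=\mathbb E\,w(X,1-Y).
$$

Then $\mu(s)$ is the coverage, and $\nu(s)$ is the probability of giving a wrong answer. For each $c\in[0,1]$, the chain has a member $s_c$ of coverage $c$, unique up to null sets. Put $N(c)=\nu(s_c)$. The AURC of the rule is

$$
A(f)=\int_0^1\frac{N(c)}{c}\,dc .
$$

The function $N$ is nondecreasing and 1-Lipschitz. It runs from $0$ to the error rate $\pi=P(h(X)\ne Y)$. Monotonicity gives

$$
(1-c)N(c)\le A(f). \tag{1}
$$

Hats denote the same quantities under the empirical distribution of $n$ independent examples.

**Definition 2.** Let $\mathcal F$ be a class of pairs $(h,g)$. Its *acceptance sets* are the sets $S=\{g\ge\theta\}$ and $S=\{g>\theta\}$, $\theta\in[-\infty,\infty]$. Its *answer sets* are the corresponding sets $\{(x,h(x)):x\in S\}$. The class has *dimension at most $d$* if both families have VC dimension at most $d$.

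If the classifiers have VC dimension $d_1$ and the acceptance sets have VC dimension $d_2$, the dimension is $O(d_1+d_2)$. We take $d\ge1$ and write $A^*=\min_{f\in\mathcal F}A(f)$. A learner's *excess area* is the area of its output minus $A^*$. The learner is *proper* if its output lies in $\mathcal F$.

We make the usual measurability assumptions and assume the minimum is attained; otherwise a near-minimizer serves. The letter $C$ denotes a universal constant that may change between occurrences. A failure probability $Ce^{-t}$ suffices in our upper bounds, because replacing $t$ by $t+\ln C$ affects only constants.

### 2.1. The Unachievable Region

Consider a classifier that errs on 20 of 100 inputs, and suppose we answer 90 inputs. Table 1 shows that risk $1/6$ is possible. Risk $1/18$ is not, since it would require 15 mistakes among the 10 rejected inputs.

*Table 1. Counts implied by two risks at coverage 0.9.*

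| Risk | Accepted, right | Accepted, wrong | Rejected, right | Rejected, wrong |
|---|---|---|---|---|
| $1/6$ | 75 | 15 | 5 | 5 |
| $1/18$ | 85 | 5 | **−5** | 15 |

This is the counting argument of Boyd et al. (2012). The lower bound on the area below is $\pi$ times their minimum precision–recall area at skew $\pi$. It is also the baseline that Geifman et al. (2019) subtract from AURC.

**Theorem 1.** *A rule with error rate $\pi$ satisfies $(c-1+\pi)_+\le N(c)\le\min\{c,\pi\}$. Hence*

$$
\frac{\pi^2}{2}\le\pi+(1-\pi)\ln(1-\pi)\le A(f)\le\pi\ln\frac e\pi .
$$

*The upper bound is attained when all mistakes are accepted first.*

*Proof.* The accepted mistakes have mass at most $c$ and at most $\pi$. The rejected mistakes have mass at most $1-c$. Divide the resulting bounds by $c$ and integrate. The lower integral is at least $\int_{1-\pi}^1(c-1+\pi)\,dc=\pi^2/2$. ∎

A learner knows coverage only approximately. The next lemma measures the cost of this.

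**Lemma 2.** *Let $\kappa:[a_0,1]\to(0,1]$ be increasing and continuously differentiable. Suppose a rule's chain has members $\sigma_a$ with $\mu(\sigma_a)\ge\kappa(a)$. Then*

$$
\int_{\kappa(a_0)}^1\frac{N(c)}c\,dc\le\int_{a_0}^1\nu(\sigma_a)\frac{\kappa'(a)}{\kappa(a)}\,da+\pi\ln\frac1{\kappa(1)} .
$$

*Proof.* For $c\le\kappa(1)$, substitute $c=\kappa(a)$ and use $N(\kappa(a))\le\nu(\sigma_a)$. For larger $c$, use $N(c)\le\pi$. ∎

A coverage error of order $\sqrt\tau$ makes the last term of order $\pi\sqrt\tau$. By Theorem 1 this is $O(\sqrt{A(f)\tau})$, which is the rate we are aiming for.

### 2.2. Pooling Moves a Curve Away from the Ceiling

To *pool* a rule at a member $s$ of its chain, replace all members below $s$ by the multiples $ps$, $p\in[0,1]$. This ties the most confident inputs, much as a segment of an ROC convex hull does (Provost & Fawcett, 2001). Pooling at coverage $a$ gives area

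$$
J(a)=N(a)+\int_a^1\frac{N(c)}c\,dc .
$$

The function $J$ is continuous on $[0,1]$, and $J(0)=A(f)$.

**Lemma 3.** *Pool $f$ at a minimizer $a_0$ of $J$. The resulting rule has area $A^\circ\le A(f)$, and its curve satisfies*

$$
N^\circ(a)\le\frac{3A^\circ a}{1-a}\qquad(0\le a<1). \tag{2}
$$

*Proof.* For $c\ge a_0$, put $G(c)=N(a_0)+\int_{a_0}^cN(x)\,dx/x$. The inequality $J(c)\ge J(a_0)$ says that $N(c)\ge G(c)$, that is, $cG'(c)\ge G(c)$. So $G(c)/c$ is nondecreasing, and $G(c)\le cG(1)=cA^\circ$.

For $a<a_0$, this gives $N^\circ(a)=aG(a_0)/a_0\le aA^\circ$. For $a_0\le a\le c$ with $a>0$, it gives $N(a)\ln(c/a)\le G(c)\le cA^\circ$. Take $c=2a$ if $a\le1/2$, and $c=1$ otherwise. ∎

## 3. The Rate for Proper Learners

### 3.1. Deviations of Coverage and Error

We use a standard consequence of the moment bound of Giné and Koltchinskii (2006, Theorem 3.1) and Talagrand's inequality (Bousquet, 2002).

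**Fact A.** *Let $Q$ be a probability measure and $\mathcal C$ a class of VC dimension at most $d$. Fix a set $V$ with $Q(V)\le M$, and let $0<b\le M$ and $t>0$. With probability at least $1-e^{-t}$, every $S\in\mathcal C$ with $Q(S\cap V)\le b$ satisfies*

$$
|\hat Q(S\cap V)-Q(S\cap V)|\le C(\sqrt{bv_b}+v_b),\qquad v_b=\frac{d\operatorname{Log}(M/b)+t}{n}.
$$

**Lemma 4.** *With probability at least $1-e^{-t}$, the following holds for all $b>0$ and all convex combinations $s$ of indicators of sets in $\mathcal C$. If $x$ is either $Q(s\mathbf 1_V)$ or $\hat Q(s\mathbf 1_V)$, then*

$$
|\hat Q(s\mathbf 1_V)-Q(s\mathbf 1_V)|\le C\big(\sqrt{(x+b)v_b}+v_b\big).
$$

*Proof.* Apply Fact A at each $b_i=M2^{-i}$, $i\ge0$, with $t+i+1$ in place of $t$. Given $S$ and $b$, use the smallest $b_i\ge\min\{M,Q(S\cap V)+b\}$. Then $b_i\le2(Q(S\cap V)+b)$ and $i\le C\operatorname{Log}(M/b)$.

This proves the claim for sets when $x$ is the true mass. Concavity in $x$ extends it to convex combinations. The claim then implies $Q(s\mathbf 1_V)+b\le2(\hat Q(s\mathbf 1_V)+b)+Cv_b$, which gives the empirical version. ∎

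We apply the lemma to acceptance sets under the law of $X$, and to answer sets under the probability measure $\nu$.

### 3.2. Minimizing the Empirical Area

**Theorem 5.** *Suppose $A^*\le L\le1/4$. With probability at least $1-\delta$, every minimizer of $\hat A$ over $\mathcal F$ has excess area at most $C(\sqrt{L\lambda v}+\lambda v)$.*

*Proof.* Apply Lemma 4 to both families, with $V$ the whole space and $M=1$. Let plain symbols refer to one of $P$ and $\hat P$, and symbols with a tilde to the other. The argument works in either order, for every $f\in\mathcal F$.

Taking $b=c$ and using $N(c)\le c$ gives

$$
|\tilde\mu(s_c)-c|+|\tilde\nu(s_c)-N(c)|\le C(\sqrt{cv_c}+v_c).
$$

Since $\tilde N$ is 1-Lipschitz and $\tilde N(c)\le c$, it follows that

$$
\tilde N(c)\le N(c)+C\sqrt{cv_c}. \tag{3}
$$

It also follows that $\tilde\mu(s_c)\ge\kappa(c):=c-K\sqrt{cv}$ whenever $c\ge\max\{L+\tau,v\}$, for a universal $K\ge1$.

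Put $\Lambda=L+4K^2\lambda v$ and $\theta=\sqrt{\lambda v/\Lambda}$. We may assume $\Lambda\le1$, since the theorem is otherwise trivial. On $[\Lambda,1]$, the function $\kappa$ is positive and increasing, and $\kappa'/\kappa\le(1+2K\theta)/c$.

By (3),

$$
\int_0^{\kappa(\Lambda)}\frac{\tilde N(c)}c\,dc\le\int_0^\Lambda\frac{N(c)}c\,dc+C\sqrt{\Lambda v}.
$$

We bound the remaining area by Lemma 2. Take $b=\Lambda/\lambda$, so that $v_b\le2v=2\theta^2b$. Lemma 4 gives

$$
\tilde\nu(s_c)\le N(c)+C\theta(N(c)+b),
$$

and $\int_\Lambda^1b\,dc/c\le\Lambda$. By Theorem 1 and Lemma 4, $\tilde\pi\le\sqrt{2A(f)}+C\sqrt v$. Finally, $\ln(1/\kappa(1))\le C\sqrt v\le C\theta\sqrt\Lambda$. Together these bounds give

$$
\tilde A(f)\le A(f)+C\theta\,(A(f)+\Lambda).
$$

Use this in one order for an optimal rule, and in the other order for the empirical minimizer. The excess area is at most $C\theta\Lambda=C\sqrt{\lambda v\Lambda}$. ∎

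### 3.3. A Matching Lower Bound

We use two standard testing inequalities.

- Suppose two laws have Kullback–Leibler divergence $D$ and Hellinger affinity $H$. Any test errs under one of them with probability at least $\frac14\max\{e^{-D},H^2\}$ (Tsybakov, 2009).
- Suppose each fixed guess about a random parameter succeeds with probability at most $p$. A guess based on data with mutual information $I$ succeeds with probability at most $(I+\ln2)/\ln(1/p)$. This is Fano's inequality.

The construction hides light points among many heavier ones, as Hanneke et al. (2024) do for classification. That accounts for one logarithm. Placing every rule on the ceiling of Theorem 1 supplies the other.

**Theorem 6.** *Let $d\ge3$, $\delta\le1/100$, $\tau\le1$ and $0\le L\le1/4$. There is a class of dimension at most $d$ with the following property. Every proper learner, under some distribution with $A^*\le L$, has excess area at least $(\sqrt{L\lambda v}+\lambda v)/C$ with probability greater than $\delta$.*

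*Proof.* Fix $0<\varphi\le2^{-18}$ and $0<\alpha\le1$. The domain consists of $k=\lfloor(d-1)/2\rfloor$ groups of $m=\lfloor1/(2\varphi)\rfloor$ points, and one extra point. All labels are $0$.

A vector $z\in[m]^k$ selects one point from each group. The rule $f_z$ uses the indicator of the selected points as both its classifier and its confidence. Its answer sets lie in the union of two families of VC dimension at most $k$, and its acceptance sets have size at most $k$ or are the whole domain. So the class has dimension at most $2k+1\le d$.

For $\sigma\in[m]^k$, let $P_\sigma$ give mass $(1-\alpha)\varphi/k$ to each point selected by $\sigma$. Every other point of a group has mass $\varphi/k$, and the extra point has the rest. If $z$ differs from $\sigma$ in a fraction $w$ of the groups, then $f_z$ has error rate $\pi=\varphi(1-\alpha+\alpha w)$ and area $\pi\ln(e/\pi)$. Its excess area is therefore at least $\alpha\varphi w\ln(1/\varphi)$.

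Each of the following conditions forces $w\ge1/2$ with probability greater than $\delta$, for some $\sigma$.

*First condition: $32n\alpha^2\varphi\le k\ln m$.* The $\chi^2$ divergence of $P_\sigma$ from the distribution with $\alpha=0$ is at most $2\alpha^2\varphi$. For uniform $\sigma$, this gives $I\le2n\alpha^2\varphi$. A fixed $z$ has $w\le1/2$ with probability at most $2^km^{-k/2}\le m^{-k/4}$. Since $m\ge2^{16}$, Fano's inequality bounds the learner's probability of $w\le1/2$ by $1/2$.

*Second condition: $8n\alpha^2\varphi\le t$.* The distributions indexed by $(1,\dots,1)$ and $(2,\dots,2)$ have affinity at least $1-\alpha^2\varphi$. Under one of them, $w\ge1/2$ with probability at least $\frac14e^{-4n\alpha^2\varphi}\ge\sqrt\delta/4>\delta$.

Now let $\gamma$ be a small universal constant, and set

$$
\varphi=\gamma\max\{L/\lambda,\,v\},\qquad \alpha^2=\gamma v/\varphi .
$$

We have $\varphi\le\gamma(L+\tau)\lambda\le2^{-18}e^{-\lambda/2}$, so $\ln m\ge\lambda/2$. Since $n\alpha^2\varphi=\gamma(d\lambda+t)$, one of the two conditions holds.

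If $\alpha=1$, then $A^*=0$. Otherwise $L>\lambda v\ge\tau$, so $L\ge e^{-\lambda}/2$, and $A^*\le\varphi\ln(e/\varphi)\le L$ for small $\gamma$. In both cases, $w\ge1/2$ gives excess area at least

$$
\alpha\varphi\lambda/4=(\gamma/4)\max\{\sqrt{L\lambda v},\,\lambda v\}.\qquad∎
$$

## 4. A Learner that Removes Both Logarithms

Pooling removes the logarithm that comes from the ceiling. The other logarithm arises because different rules make their mistakes in different places, so one of them looks good by chance. We remove it by slightly delaying the answers that a rough pilot model finds implausible. The gain from the delay cancels the chance fluctuation, in the spirit of offset arguments (Liang et al., 2015).

The pilot needs to be accurate only within a constant factor. We use the following consequence of Mathiasen et al. (2026, Theorem 1); see also Asilis et al. (2025).

**Fact B.** *For every binary class of VC dimension at most $d$, there is a learner whose error is at most $C(\mathrm{opt}+(d+t)/n)$ with probability at least $1-e^{-t}$. Here $\mathrm{opt}$ is the least error in the class.*

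### 4.1. The Procedure

The inputs are a scale $\Lambda\in(0,6]$ and an accuracy $\varepsilon\in(0,\varepsilon_0]$, where $\varepsilon_0$ is a small universal constant. We require $\rho:=\varepsilon^2\Lambda\ge d/n$. The procedure uses three independent samples of size $n$ and a universal constant $K_1\ge3$. It may give up.

**Step 1: grade the answers.** Let $\ell\ge0$ be the number of integers $j\ge1$ with $q_j:=\Lambda4^j\le1/2$. For each such $j$, form a classification problem on answers by cost-proportionate sampling (Zadrozny et al., 2003). With probability $q_j$, an example becomes the point $(X,Y)$ with label $1$. Otherwise it becomes the point $(X,1-Y)$ with label $0$. A set $R$ of answers then has error

$$
\mathrm{er}_j(R)=q_j\,P((X,Y)\notin R)+(1-q_j)\,\nu(R).
$$

Apply Fact B to the answer sets on the first sample, obtaining $R_j$. Give up if, for some $j$, the error of $R_j$ on the second sample exceeds $2K_1\Lambda2^j$. Let $R_{\ell+1}$ contain all answers, and put $V_j=R_j\setminus\bigcup_{i<j}R_i$ for $1\le j\le\ell+1$.

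**Step 2: minimize and pool.** On the third sample, minimize the empirical area over all pooled versions of rules in $\mathcal F$. Call the minimizer $\hat f$. Give up if $\hat A(\hat f)>2\Lambda$.

**Step 3: delay implausible answers.** For $a\in[\varepsilon,1]$, let $s_a$ be a member of the chain of $\hat f$ with $\hat\mu(s_a)=a$. Define

$$
\sigma_a=\big(1-\varepsilon(1-a)2^{j/2}\big)_+\,s_a\qquad\text{on }V_j .
$$

These functions increase with $a$. Return the classifier of $\hat f$, with the chain generated by $0$, the $\sigma_a$, and $1$.

### 4.2. Analysis

**Theorem 7.** *With probability at least $1-Ce^{-n\rho}$, both of the following hold.*

1. *If $A^*\le\Lambda$, the procedure does not give up.*
2. *Any rule it returns has area at most $\min\{3\Lambda,\ A^*+C\varepsilon\Lambda\}$.*

*Proof.* **The pilot.** Suppose $A^*\le\Lambda$. For $j\le\ell$, let $s$ be the member of coverage $1-2^{-j}$ in an optimal rule. By (1), $\nu(s)\le\Lambda2^j$. The probability that $s$ fails to give the correct answer is $2^{-j}+\nu(s)\le2\cdot2^{-j}$.

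Since $s$ is a mixture of answer sets, some answer set has $\mathrm{er}_j\le3\Lambda2^j$. For $K_1$ large enough, Fact B gives $\mathrm{er}_j(R_j)\le K_1\Lambda2^j$, except with probability $e^{-n\rho-j}$.

Whatever the value of $A^*$, Chernoff bounds show that the test in Step 1 passes a set with error at most $K_1\Lambda2^j$ and rejects a set with error above $4K_1\Lambda2^j$. The exceptional probability is at most $e^{-n\Lambda2^j}\le e^{-n\rho-j}$. Summing over $j$, we may assume that Step 1 succeeds when $A^*\le\Lambda$, and that whenever it succeeds,

$$
\nu(V_j)\le C\Lambda4^j,\qquad P((X,Y)\in V_j)+\sqrt\Lambda\le C2^{-j}\qquad(1\le j\le\ell+1). \tag{4}
$$

Here we used $\Lambda4^{\ell+1}>1/2$ and the disjointness of $V_j$ and $R_{j-1}$. From now on we condition on a successful Step 1.

**Deviation bounds.** Apply Lemma 4 on the third sample to both families on the whole space, with $t=n\rho$. Apply it also to the answer sets on each $V_j$, with $M=C\Lambda4^j$ and $t=n\rho+j$.

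Let $s$ belong to the chain of a pooled rule, and suppose that $\mu(s)$ or $\hat\mu(s)$ equals $a\ge\varepsilon$. Taking $b=a$ gives

$$
|\hat\mu(s)-\mu(s)|\le C\Big(\sqrt{a\rho\operatorname{Log}(1/a)}+\rho\operatorname{Log}(1/a)\Big)\le C\varepsilon\sqrt\Lambda\,a^{1/3}. \tag{5}
$$

For a large universal constant $K_2$, define

$$
\kappa(a)=a-K_2\varepsilon a^{1/3}\big(1-a+\sqrt\Lambda\big),\qquad a\in[\varepsilon,1].
$$

We have $\varepsilon a^{-2/3}\le\varepsilon_0^{1/3}$. For small $\varepsilon_0$, the function $\kappa$ is therefore positive and increasing, with

$$
\frac{\kappa'(a)}{\kappa(a)}\le\frac{1+C\varepsilon a^{-2/3}}a\le\frac2a,\qquad \ln\frac1{\kappa(1)}\le C\varepsilon\sqrt\Lambda. \tag{6}
$$

Any curve $N^\circ$ that satisfies (2) and has area $A^\circ\le3\Lambda$ then obeys

$$
N^\circ(\varepsilon)+\int_\varepsilon^1N^\circ(a)\frac{\kappa'(a)}{\kappa(a)}\,da\le A^\circ+C\varepsilon\Lambda. \tag{7}
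$$

Indeed, $N^\circ(\varepsilon)\le6\varepsilon A^\circ$. Also $\int_0^1N^\circ(a)a^{-5/3}da\le CA^\circ$, by (2) on $[0,1/2]$ and by the definition of area on $[1/2,1]$.

**The empirical minimum is small.** Suppose $A^*\le3\Lambda$. Pool an optimal rule as in Lemma 3. Let $s^\circ_a$ be its member of true coverage $a$, with $s^\circ_1$ accepting everything. Pool once more at $s^\circ_\varepsilon$. The result is a candidate in Step 2.

By (5), $\hat\mu(s^\circ_a)\ge\kappa(a)$. Because the rule is pooled, its empirical area up to coverage $\kappa(\varepsilon)$ is at most $\hat\nu(s^\circ_\varepsilon)$. Lemma 2, applied to the empirical distribution, gives $\hat A(\hat f)\le\hat\nu(w)$ for the fixed function

$$
w=s^\circ_\varepsilon+\int_\varepsilon^1s^\circ_a\frac{\kappa'(a)}{\kappa(a)}\,da+s^\circ_1\ln\frac1{\kappa(1)} .
$$

Theorem 1 gives $\nu(s^\circ_1)\le\sqrt{6\Lambda}$. Hence $\nu(w)\le A^*+C\varepsilon\Lambda$, by (6) and (7). Also $0\le w\le C\operatorname{Log}(1/\varepsilon)$. By Minkowski's inequality and (2),

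$$
\nu(w^2)^{1/2}\le C\sqrt\Lambda\Big(1+\int_0^1\frac{da}{\sqrt{a(1-a)}}\Big)\le C\sqrt\Lambda .
$$

Bernstein's inequality now gives, except with probability $e^{-n\rho}$,

$$
\hat A(\hat f)\le\nu(w)+C\sqrt{\Lambda\rho}+C\rho\operatorname{Log}(1/\varepsilon)\le A^*+C\varepsilon\Lambda. \tag{8}
$$

For small $\varepsilon_0$, this proves the first claim.

**Delaying loses little coverage.** Suppose a rule is returned. Theorem 1, applied to the empirical distribution, shows that its classifier has empirical error at most $2\sqrt\Lambda$. Lemma 4 with $b=1$ then bounds its true error by $\pi\le C\sqrt\Lambda$. So (4) gives

$$
\mu(s_a\mathbf 1_{V_j})\le P((X,Y)\in V_j)+\pi\le C2^{-j}.
$$

Also $\mu(s_a)\le2a$, by (5). Therefore

$$
\mu(s_a)-\mu(\sigma_a)\le\varepsilon(1-a)\sum_j2^{j/2}\min\{2a,\,C2^{-j}\}\le C\varepsilon(1-a)\sqrt a .
$$

With (5), this shows that $\mu(\sigma_a)\ge\kappa(a)$ if $K_2$ is large enough. The constants that determine $K_2$ do not depend on $\varepsilon_0$.

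**Delaying cancels the overfitting.** Fix $a\in[\varepsilon,1)$, and put

$$
u=1-a,\quad x_j=\hat\nu(s_a\mathbf 1_{V_j}),\quad \theta_j=\varepsilon u2^{j/2},\quad b_j=\Lambda a2^{-j},\quad r_j=\rho j\operatorname{Log}(1/a).
$$

Let $\hat N$ be the empirical curve of $\hat f$. This rule is optimally pooled for the empirical distribution, so Lemma 3 gives $\sum_jx_j=\hat N(a)\le6\Lambda a/u$.

On $V_j$, take $b=b_j$ in Lemma 4. Then $v_b\le Cr_j$, and so

$$
\nu(\sigma_a)\le\hat N(a)+\sum_{j:\,\theta_j<1}\Big[\big(C\sqrt{x_jr_j}-\theta_jx_j\big)+C\sqrt{b_jr_j}+Cr_j\Big].
$$

The first term in the brackets is at most $C\sqrt{x_jr_j}$. By completing the square, it is also at most $Cr_j/\theta_j$. The geometric mean of these bounds, with weights $3/4$ and $1/4$, is

$$
Cx_j^{3/8}r_j^{5/8}\theta_j^{-1/4}\le C\varepsilon\Lambda\,a^{3/8}u^{-5/8}\big(j\operatorname{Log}(1/a)\big)^{5/8}2^{-j/8}.
$$

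The second term equals $C\varepsilon\Lambda\sqrt{a\operatorname{Log}(1/a)\,j2^{-j}}$. For the third, $\theta_j<1$ and $\varepsilon\le a$ give

$$
r_j\le r_j\theta_j^{-1/2}\le\varepsilon\Lambda\,a^{1/2}u^{-1/2}\operatorname{Log}(1/a)\,j2^{-j/4}.
$$

All three bounds are summable in $j$. Consequently

$$
\nu(\sigma_a)\le\hat N(a)+C\varepsilon\Lambda\,a^{1/3}(1-a)^{-5/8}. \tag{9}
$$

**The area of the output.** The returned rule is pooled below $\sigma_\varepsilon$. By Lemma 2, its area is at most

$$
\nu(\sigma_\varepsilon)+\int_\varepsilon^1\nu(\sigma_a)\frac{\kappa'(a)}{\kappa(a)}\,da+\pi\ln\frac1{\kappa(1)} .
$$

Insert (9), and apply (7) to $\hat N$. The remaining terms are $O(\varepsilon\Lambda)$, by (6), the bound $\pi\le C\sqrt\Lambda$, and the integrability of $a^{-2/3}(1-a)^{-5/8}$. So the area is at most $\hat A(\hat f)+C\varepsilon\Lambda$, which is at most $3\Lambda$ for small $\varepsilon_0$.

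If $A^*\le3\Lambda$, then (8) bounds the area by $A^*+C\varepsilon\Lambda$. Otherwise the area is already below $A^*$. ∎

The scale $\Lambda$ can be chosen from the data.

**Theorem 8.** *For every class of dimension at most $d$ and every $\delta\in(0,1)$, there is a learner whose output $f$ satisfies, under every distribution and with probability at least $1-\delta$,*

$$
A(f)\le A^*+C\big(\sqrt{A^*\tau}+\tau\big).
$$

*The classifier of $f$ is the classifier of a member of $\mathcal F$.*

*Proof.* We use $6n$ examples, which changes only the constant. The claim is trivial unless $\tau\le\varepsilon_0^2$.

On the first $3n$ examples, run the procedure with $\varepsilon=\varepsilon_0$ at every scale $\Lambda_i=2^i\tau/\varepsilon_0^2\le2$, $i\ge0$. The failure probabilities sum to at most $C\sum_ie^{-2^i(d+t)}\le Ce^{-t}$. Let $\hat\Lambda$ be the smallest scale at which a rule $f_0$ is returned. By Theorem 7 and $A^*\le1$, this scale exists and

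$$
\hat\Lambda\le\max\{2A^*,\Lambda_0\},\qquad A(f_0)\le3\hat\Lambda .
$$

On the remaining examples, run the procedure with $\Lambda=3\hat\Lambda$ and $\varepsilon=\sqrt{\tau/\Lambda}$. If it returns a rule, output that rule. Its excess area is at most $C\sqrt{\tau\Lambda}$, as required. If it gives up, then $A^*>3\hat\Lambda\ge A(f_0)$, and we output $f_0$. ∎

### 4.3. No Learner Does Better

Lower bounds for classification do not apply directly, because a selective learner can place its uncertain inputs last. We need distributions on which the uncertainty covers a constant fraction of the inputs.

**Theorem 9.** *Let $d\ge3$, $\delta\le1/100$, $\tau\le1$ and $0\le L\le1/4$. There is a class of dimension at most $d$ with the following property. Every learner, under some distribution with $A^*\le L$, has excess area at least $(\sqrt{L\tau}+\tau)/C$ with probability greater than $\delta$.*

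*Proof.* **The case $L\ge\tau$.** Let $X$ be uniform on $k=\lfloor d/2\rfloor$ pairs of points. Fix $\alpha\le1/2$. In pair $i$, a sign $\sigma_i$ decides which point has $P(Y=1\mid X)=L(1+\alpha)$. The other point has $L(1-\alpha)$. The class pairs $h\equiv0$ with every confidence score, so $A^*\le L$.

Replacing the learner's classifier by $0$ can only lower its curve. After this change,

$$
N(c)=L\big((1-\alpha)c+2\alpha y(c)\big),
$$

where $y(c)$ is the accepted mass on the noisier points. We have $y(c)\ge(c-1/2)_+$, with equality for the best rule. Since $y$ is 1-Lipschitz, the excess area is at least $2\alpha L\int_0^{1/2}y(c)\,dc\ge\alpha L\,y(1/2)^2$.

In each pair, guess that the point with the smaller value of $s_{1/2}$ is the noisier one. If a fraction $w$ of the guesses is wrong, then $1/2-2y(1/2)\le(1-w)/2$. The excess area is therefore at least $\alpha Lw^2/16$.

Flipping one sign changes the law of the sample by Kullback–Leibler divergence at most $13nL\alpha^2/k$. Choose

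$$
\alpha^2=\min\Big\{\frac14,\ \frac{\max\{k,t\}}{26nL}\Big\}.
$$

If $k\ge t$, draw $\sigma$ uniformly. By Pinsker's inequality, each guess is wrong with probability at least $1/4$. Hence $w\ge1/8$ with probability at least $1/7$. If $t>k$, compare the two constant sign vectors, whose sample laws have divergence at most $t/2$. Under one of them, $w\ge1/2$ with probability at least $\sqrt\delta/4$. Both probabilities exceed $\delta$, and $\alpha L\ge\sqrt{L\tau}/C$.

**The case $L<\tau$.** Let $k=d-1$ and $p=\min\{1/4,\max\{k,t\}/(8n)\}$. The domain is $[m]$, with $m$ sufficiently large. The class consists of the indicators of $k$-sets, with constant confidence. Its dimension is at most $k+1$.

Draw a uniformly random $k$-set $B$. Let $X$ have law $(1-p)\,\mathrm{Unif}[m]+p\,\mathrm{Unif}(B)$, and let $Y=\mathbf 1\{X\in B\}$. Then $A^*=0$ and $P(Y=1)\le3p/2$.

With probability at least $\sqrt\delta$, at least half of $B$ is absent from the sample. For $k\ge t$, this follows from Markov's inequality. For $t>k$, all of $B$ is absent with probability at least $e^{-3pn}\ge\sqrt\delta$. Condition on such a sample and on the learner's rule.

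Let $s$ be the member of its chain with uniform average $1/2$. Its coverage is at most $3/4$, so the area is at least $\nu(s)/4$ by (1). If $s\mathbf 1\{h=1\}$ has uniform average at least $1/8$, then $\nu(s)\ge1/16$.

Otherwise, $s\mathbf 1\{h=0\}$ has average at least $1/4$ over the unseen points. The unseen part of $B$ is a uniformly random subset of these points. With probability at least $1/7$, the average over this subset is at least $1/8$, and then $\nu(s)\ge p/16$. Since $\sqrt\delta/7>\delta$ and $p\ge\tau/C$, some $B$ has the required property. ∎

Define the *minimax excess area* as the infimum of all $\eta$ with the following property: every class of dimension at most $d$ has a learner whose excess area is at most $\eta$, with probability at least $1-\delta$, whenever $A^*\le L$. Theorems 5, 6, 8 and 9 determine it.

**Corollary 10.** *Let $d\ge3$, $\delta\le1/100$, $\tau\le1$ and $0\le L\le1/4$. The minimax excess area is $\Theta(\sqrt{L\tau}+\tau)$. For proper learners it is $\Theta(\sqrt{L\lambda v}+\lambda v)$.*

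## 5. Discussion and Recommendations

### 5.1. Confidence for a Fixed Model

Often the predictor is frozen and only its confidence is learned. Take $Y$ to indicate that the predictor is wrong, and take $h\equiv0$. Our learner never changes the classifier, so Theorem 8 applies to predictors with any output space. The first construction in Theorem 9 also has $h\equiv0$. The rate is therefore optimal in this setting whenever $\tau\le L\le1/4$.

### 5.2. Comparing Models on a Test Set

Dividing (3) by $c$ and integrating over $[0,1]$ gives

$$
\sup_{f\in\mathcal F}|\hat A(f)-A(f)|\le C\sqrt\tau
$$

with probability at least $1-\delta$. The usual average of the risks at coverages $i/n$ differs from $\hat A$ by $O(\operatorname{Log}(n)/n)$, because the risk on $((i-1)/n,i/n]$ is within $1/i$ of its value at $i/n$. AURC can thus be estimated without the logarithm in the rate of Zhou et al. (2025), and uniformly over a class.

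### 5.3. Selecting a Model

When areas are small, choosing the candidate with the least empirical AURC can be wasteful, and no other way of choosing a candidate does better in the worst case. The effective dimension of proper learning is $d\lambda^2$. In ordinary classification the corresponding loss is one logarithm (Hanneke et al., 2024). We suggest allowing the selected confidence score to be edited. Pooling is the cheapest edit, since it is a search over one threshold.

### 5.4. Scope

The rates are worst-case over classes of a given dimension, and particular classes may be easier. The optimal learner uses randomized acceptance and takes $\delta$ as an input. We make no claim about computational efficiency or the size of the constants. Learning a multiclass predictor jointly with its confidence is not covered.

## 6. Conclusion

A classifier's error rate confines its risk–coverage curve between a floor and a ceiling. Using these two boundaries, we determined the minimax excess AURC for both proper and unrestricted learners. Learning one rule for all coverages has the same worst-case rate as learning a single classifier, provided the learner may revise the order in which it answers.
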